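# An Elementary Proof of the Worst-Case Value-at-Risk Formula for Robust Growth-Optimal Portfolios

Claude

*Autonomous unpublished manuscript*

Robust growth-optimal portfolios maximize the worst-case value-at-risk of a quadratic approximation of the portfolio growth rate. The worst case is taken over all serially uncorrelated return processes with a given mean and covariance matrix. Rujeerapaiboon, Kuhn and Wiesemann found a closed formula for this quantity, valid when the covariance matrix is positive definite and the moments satisfy a mild inequality. They derived it by solving a semidefinite program. We prove the same formula under the same assumptions from Markov's inequality and one explicit family of distributions. The proof is self-contained and needs no duality theory, symmetry reduction or optimality conditions. Small changes to the argument remove the moment inequality or, alternatively, allow for a positive definite autocorrelation matrix with constant row sums.

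*Key words:* growth-optimal portfolio, distributionally robust optimization, value-at-risk, Markov's inequality, Cantelli's inequality

## 1. Introduction

An investor who keeps reinvesting her wealth cares about the rate at which it compounds. If returns are independent draws from a known distribution, the best long-run rate is achieved by maximizing the expected log-return, as shown by Kelly (1956) and Breiman (1961). This result offers little to an investor who has a finite horizon and knows only two moments of the returns. For her, Rujeerapaiboon, Kuhn and Wiesemann (2016), henceforth RKW, proposed to maximize the growth rate that is reached with probability at least $1-\epsilon$ under every serially uncorrelated return process with those moments. Their main result, Theorem 2 of their paper, evaluates this worst-case value-at-risk in closed form once the logarithm is expanded to second order. It reduces the choice of a fixed-mix strategy to a second-order cone program whose size does not depend on the horizon.

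The formula is short, but its derivation is not. RKW first pass from asset returns to portfolio returns by a projection theorem of Yu et al. (2009). They then invoke the exact semidefinite reformulation of robust quadratic chance constraints due to Vandenberghe et al. (2007) and Zymler et al. (2013). Averaging over permutations of time and computing the spectra of compound symmetric matrices leaves a program with six variables and nine constraints. After further eliminations and a change of variables, they solve this program through its Karush-Kuhn-Tucker conditions. Choi et al. (2016) extended the formula to circulant autocorrelation matrices. Their proof also starts from the semidefinite program, and it ends by invoking the optimization lemma of RKW.

Our aim is a proof that needs no optimization theory. Completing a square shows that the approximate growth rate depends on a return path only through its sample mean and sample variance. Both can be controlled by a single nonnegative random variable with known expectation. This leads to the following contributions.

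- We prove Theorem 2 of RKW for every horizon and every violation probability, under their Assumptions (A1) and (A2), which are recalled in Section 3. One half follows from a quadratic identity and Markov's inequality. The other half follows by computing the mean and covariance of an explicit return process.
- We show that the same argument gives the worst-case value-at-risk under (A1) alone. Under (A1) and the natural analogue of (A2), it also covers positive definite autocorrelation matrices with constant row sums, and so recovers the formula of Choi et al. (2016).

The ingredients have clear precedents. Applying Markov's inequality to a shifted square is the textbook proof of the inequality of Cantelli (1928). It also yields the bound of Selberg (1940) for asymmetric intervals; see Section 2 of Ion et al. (2022). Quadratic majorants play the same role in several dimensions in Marshall and Olkin (1960) and Vandenberghe et al. (2007). Our extremal portfolio returns are those in Theorem 3 of RKW, with the upward spikes removed and the probabilities of the downward spikes doubled. The resulting distribution appears, for a different purpose, in the proof of Proposition 2.1 of Rujeerapaiboon et al. (2018). We pass from portfolio returns to asset returns by the same linear map as RKW, which underlies the projection results of Popescu (2007) and Yu et al. (2009). What we add is the direct argument in Proposition 1, which replaces the semidefinite program and its solution, and a parametrization that makes the moments of the extremal process easy to check.

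After the square is completed, the problem concerns the probability that a random vector with given mean and covariance matrix lies outside a ball. Arkhipov and Semenikhin (2022) determined the sharp bound on this probability, with an analytical expression for identity covariance and a regime in which it equals Markov's bound. We therefore claim no novelty for the probability bounds themselves, including the one obtained without (A2). We know their paper only from its abstract and do not compare derivations with it. No result from any of the works cited above is assumed in our proofs.

Section 2 sets up the model, and Section 3 states and proves the formula. Section 4 presents the two extensions, whose proofs are in the appendices, and Section 5 concludes.

**Notation.** Random quantities carry a tilde. We write $\mathbb I$ for the identity matrix, $\mathbf 1$ for the all-ones vector and $\delta_{st}$ for the Kronecker delta. Numbered results of other papers are cited as in their preprint versions.

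## 2. Robust Growth-Optimal Portfolios

Let $\tilde{\boldsymbol r}_t\in\mathbb R^n$ be the returns of $n$ assets in period $t=1,\dots,T$. Given a vector $\boldsymbol\mu$ and a covariance matrix $\boldsymbol\Sigma$, the *ambiguity set* $\mathcal P$ consists of all distributions on $\mathbb R^{nT}$ under which

$$
\mathbb E(\tilde{\boldsymbol r}_t)=\boldsymbol\mu,\qquad \operatorname{Cov}(\tilde{\boldsymbol r}_s,\tilde{\boldsymbol r}_t)=\delta_{st}\boldsymbol\Sigma\qquad\forall s,t=1,\dots,T.
$$

As in the basic model of RKW, the support is unrestricted.

A *fixed-mix strategy* restores the same portfolio weights $\boldsymbol w\in\mathcal W$ in every period, where $\mathcal W$ is a subset of the probability simplex. Its growth rate $\frac1T\sum_t\log(1+\boldsymbol w^\intercal\tilde{\boldsymbol r}_t)$ has the quadratic approximation

$$
\tilde\gamma'_T(\boldsymbol w)=\frac1T\sum_{t=1}^T\Big(\boldsymbol w^\intercal\tilde{\boldsymbol r}_t-\tfrac12(\boldsymbol w^\intercal\tilde{\boldsymbol r}_t)^2\Big).
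$$

**Definition 1 (Worst-Case Value-at-Risk).** For a violation probability $\epsilon\in(0,1)$, set

$$
\operatorname{WVaR}_\epsilon(\tilde\gamma'_T(\boldsymbol w))=\max\big\{\gamma\in\mathbb R:\ \mathbb P(\tilde\gamma'_T(\boldsymbol w)\ge\gamma)\ge1-\epsilon\quad\forall\,\mathbb P\in\mathcal P\big\}.\tag{1}
$$

A portfolio that maximizes (1) over $\mathcal W$ is called *robust growth-optimal*.

## 3. Worst-Case Value-at-Risk of the Growth Rate

We work under the two assumptions of RKW.

**(A1)** $\boldsymbol\Sigma$ is positive definite.

**(A2)** $1-\boldsymbol w^\intercal\boldsymbol\mu>\sqrt{\frac{\epsilon}{(1-\epsilon)T}}\,\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|$ for every $\boldsymbol w\in\mathcal W$.

**Theorem 1 (RKW, Theorem 2).** *Let $T\ge1$, $\epsilon\in(0,1)$ and $\boldsymbol w\in\mathcal W$. If (A1) and (A2) hold, then*

$$
\operatorname{WVaR}_\epsilon(\tilde\gamma'_T(\boldsymbol w))=\frac12\left(1-\Big(1-\boldsymbol w^\intercal\boldsymbol\mu+\sqrt{\tfrac{1-\epsilon}{\epsilon T}}\,\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|\Big)^2-\frac{T-1}{\epsilon T}\,\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w\right).\tag{2}
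$$

We first express the growth rate through a sample mean and a sample variance. Proposition 1 then shows that the level (2) can be guaranteed, and Proposition 2 supplies the distributions that rule out any higher level.

Define

$$
\tilde x_t=1-\boldsymbol w^\intercal\tilde{\boldsymbol r}_t,\qquad \tilde y=\frac1T\sum_{t=1}^T\tilde x_t,\qquad \tilde v=\frac1T\sum_{t=1}^T(\tilde x_t-\tilde y)^2 .\tag{3}
$$

Completing the square gives

$$
1-2\tilde\gamma'_T(\boldsymbol w)=\frac1T\sum_{t=1}^T\tilde x_t^2=\tilde y^2+\tilde v.\tag{4}
$$

Put $m=1-\boldsymbol w^\intercal\boldsymbol\mu$ and $\sigma=\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|/\sqrt T$, so that $\sigma>0$ by (A1). Under any $\mathbb P\in\mathcal P$ the $\tilde x_t$ are uncorrelated with mean $m$ and variance $T\sigma^2$. Hence

$$
\mathbb E(\tilde y)=m,\qquad\operatorname{Var}(\tilde y)=\sigma^2,\qquad\mathbb E(\tilde v)=(m^2+T\sigma^2)-(m^2+\sigma^2)=(T-1)\sigma^2.\tag{5}
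$$

For $p\in(0,1)$ let

$$
a_p=m-\sigma\sqrt{\frac p{1-p}},\qquad b_p=m+\sigma\sqrt{\frac{1-p}p},\qquad q_p=b_p^2+\frac{(T-1)\sigma^2}{p}.
$$

In this notation (A2) gives $a_\epsilon>0$, and the right-hand side of (2) is $\frac12(1-q_\epsilon)$. A random variable that equals $b_p$ with probability $p$ and $a_p$ otherwise has mean $m$ and variance $\sigma^2$. Computing its second moment about $a_p$ in two ways yields

$$
\sigma^2+(m-a_p)^2=p\,(b_p-a_p)^2.\tag{6}
$$

**Proposition 1 (Guarantee).** *If (A1) holds and $a_\epsilon\ge0$, then $\mathbb P(\tilde y^2+\tilde v>q_\epsilon)\le\epsilon$ for every $\mathbb P\in\mathcal P$.*

*Proof.* Write $a=a_\epsilon$ and $b=b_\epsilon$, so that $b>a\ge0$, and consider the nonnegative random variable

$$
\tilde z=\frac b{b-a}\,(\tilde y-a)^2+\tilde v.
$$

The identity $b(y-a)^2=(b-a)(y^2-ab)+a(y-b)^2$ shows that $\tilde z\ge\tilde y^2+\tilde v-ab$. By (5) and (6),

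$$
\mathbb E(\tilde z)=\epsilon\,b(b-a)+(T-1)\sigma^2=\epsilon\,(q_\epsilon-ab),
$$

and this number is positive. Markov's inequality now gives

$$
\mathbb P(\tilde y^2+\tilde v>q_\epsilon)\le\mathbb P(\tilde z>q_\epsilon-ab)\le\epsilon.\qquad\blacksquare
$$

To see that the guarantee cannot be improved, we let the portfolio crash with probability $p$ in one period chosen at random.

**Proposition 2 (Extremal Distributions).** *If (A1) holds, then for every $p\in(0,1)$ there is a $\mathbb P\in\mathcal P$ with $\mathbb P(\tilde y^2+\tilde v=q_p)\ge p$.*

*Proof.* We construct the $\tilde x_t$ first and then find asset returns that produce them via (3). Let $\tilde\tau$ equal $0$ with probability $1-p$ and each of $1,\dots,T$ with probability $p/T$. Set

$$
\tilde x_t=\tilde y+\frac\sigma{\sqrt p}\,\tilde u_t,\qquad\text{where}\quad(\tilde y,\tilde u_t)=\begin{cases}(a_p,\ 0)&\text{if }\tilde\tau=0,\\ (b_p,\ T\delta_{t\tilde\tau}-1)&\text{if }\tilde\tau\neq0.\end{cases}
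$$

Since $\sum_t\tilde u_t=0$, the sample mean of the $\tilde x_t$ is indeed $\tilde y$. On the event $\tilde\tau\ne0$, which has probability $p$, we have $\frac1T\sum_t\tilde u_t^2=T-1$ and therefore $\tilde y^2+\tilde v=q_p$.

The variable $\tilde y$ has mean $m$ and variance $\sigma^2$, while $\mathbb E(\tilde u_t\mid\tilde y)=0$ and $\mathbb E(\tilde u_s\tilde u_t)=p\,(T\delta_{st}-1)$. Thus

$$
\mathbb E(\tilde x_t)=m,\qquad\operatorname{Cov}(\tilde x_s,\tilde x_t)=\sigma^2+\sigma^2(T\delta_{st}-1)=\delta_{st}\,\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w.
$$

Now let $\boldsymbol c=\boldsymbol\Sigma\boldsymbol w/(\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w)$. Take independent $N(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors $\tilde{\boldsymbol\xi}_1,\dots,\tilde{\boldsymbol\xi}_T$, independent of $(\tilde x_1,\dots,\tilde x_T)$, and set

$$
\tilde{\boldsymbol r}_t=(1-\tilde x_t)\,\boldsymbol c+(\mathbb I-\boldsymbol c\boldsymbol w^\intercal)\,\tilde{\boldsymbol\xi}_t.\tag{7}
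$$

As $\boldsymbol w^\intercal\boldsymbol c=1$, we have $1-\boldsymbol w^\intercal\tilde{\boldsymbol r}_t=\tilde x_t$. The two summands in (7) form independent, serially uncorrelated processes. Their means are $(\boldsymbol w^\intercal\boldsymbol\mu)\boldsymbol c$ and $\boldsymbol\mu-(\boldsymbol w^\intercal\boldsymbol\mu)\boldsymbol c$. Their covariance matrices are $(\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w)\boldsymbol c\boldsymbol c^\intercal$ and

$$
(\mathbb I-\boldsymbol c\boldsymbol w^\intercal)\boldsymbol\Sigma(\mathbb I-\boldsymbol w\boldsymbol c^\intercal)=\boldsymbol\Sigma-(\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w)\boldsymbol c\boldsymbol c^\intercal .
$$

These add up to $\boldsymbol\mu$ and $\boldsymbol\Sigma$, so the distribution of $(\tilde{\boldsymbol r}_t)_{t=1}^T$ belongs to $\mathcal P$. ∎

*Proof of Theorem 1.* By (4) and Proposition 1, the level $\frac12(1-q_\epsilon)$ is feasible in (1). Suppose that $\gamma>\frac12(1-q_\epsilon)$. Since $q_p$ is continuous in $p$, there is a $p\in(\epsilon,1)$ with $\gamma>\frac12(1-q_p)$. By (4) and Proposition 2, some $\mathbb P\in\mathcal P$ then satisfies $\mathbb P(\tilde\gamma'_T(\boldsymbol w)<\gamma)\ge p>\epsilon$. Hence $\gamma$ is infeasible. ∎

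**Remark 1 (Choice of $\tilde z$).** Markov's inequality is tight for a variable that equals either zero or the threshold. We therefore want $\tilde z$ to vanish on the crash-free path, where $(y,v)=(a,0)$, and to touch $y^2+v$, up to an additive constant, on the crash paths, where $y=b$. The only parabola with vertex $(a,0)$ that has the same slope as $y^2$ at $b$ is $\frac b{b-a}(y-a)^2$. Assumption (A2) ensures that its leading coefficient is at least one, so that it lies above $y^2-ab$.

**Remark 2 (Interpretation).** The two terms of $q_\epsilon$ have separate meanings. The number $b_\epsilon$ is Cantelli's bound on the $(1-\epsilon)$-quantile of the sample mean $\tilde y$, and $(T-1)\sigma^2/\epsilon$ is Markov's bound on that of the sample variance $\tilde v$. A union bound would have to divide the violation probability between them. Proposition 1 shows that no such division is needed.

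## 4. Extensions

The proof of Theorem 1 is complete at this point. We now record two variants that follow from the same argument.

### 4.1. Removing Assumption (A2)

When $|m|$ is small, it is optimal to apply Markov's inequality directly to $\tilde y^2+\tilde v$.

**Theorem 2 (Arbitrary Means).** *Assume (A1), and let $\boldsymbol w\in\mathcal W$ and $\theta=\sqrt{\frac\epsilon{(1-\epsilon)T}}\,\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|$.*

*(i) If $|1-\boldsymbol w^\intercal\boldsymbol\mu|\ge\theta$, then (2) holds with $|1-\boldsymbol w^\intercal\boldsymbol\mu|$ in place of $1-\boldsymbol w^\intercal\boldsymbol\mu$.*

*(ii) If $|1-\boldsymbol w^\intercal\boldsymbol\mu|<\theta$, then*

$$
\operatorname{WVaR}_\epsilon(\tilde\gamma'_T(\boldsymbol w))=\frac12\left(1-\frac{(1-\boldsymbol w^\intercal\boldsymbol\mu)^2+\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w}{\epsilon}\right).
$$

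Appendix A contains the proof.

### 4.2. Serial Correlation

Proposition 1 uses the ambiguity set only through the three moments in (5), so it adapts to correlated returns. Let $\mathbf R$ be a positive definite $T\times T$ correlation matrix. Let $\mathcal P_{\mathbf R}$ be the set of distributions with $\mathbb E(\tilde{\boldsymbol r}_t)=\boldsymbol\mu$ and $\operatorname{Cov}(\tilde{\boldsymbol r}_s,\tilde{\boldsymbol r}_t)=R_{st}\boldsymbol\Sigma$ for all $s,t$, and put $\lambda=\mathbf 1^\intercal\mathbf R\mathbf 1/T$.

**Theorem 3 (Serial Correlation).** *Assume (A1), and let $\boldsymbol w\in\mathcal W$ satisfy $1-\boldsymbol w^\intercal\boldsymbol\mu\ge\sqrt{\frac{\epsilon\lambda}{(1-\epsilon)T}}\,\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|$. If $\mathcal P$ is replaced by $\mathcal P_{\mathbf R}$ in (1), then*

$$
\operatorname{WVaR}_\epsilon(\tilde\gamma'_T(\boldsymbol w))\ge\frac12\left(1-\Big(1-\boldsymbol w^\intercal\boldsymbol\mu+\sqrt{\tfrac{(1-\epsilon)\lambda}{\epsilon T}}\,\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|\Big)^2-\frac{T-\lambda}{\epsilon T}\,\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w\right).
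$$

*Equality holds if all rows of $\mathbf R$ have the same sum.*

Appendix B contains the proof. Circulant matrices have constant row sums, so the equality case includes Theorem 4.1 of Choi et al. (2016). For Toeplitz matrices the inequality is the conservative approximation in Section 5 of that paper.

## 5. Conclusions

Under (A1) and (A2), the worst-case value-at-risk of the approximate growth rate combines Cantelli's bound for the sample mean of a return path with Markov's bound for its sample variance. One quadratic identity lets the two bounds share the same violation probability, and a crash in a single random period shows that the result is sharp. The formula behind robust growth-optimal portfolios can thus be derived with elementary probability alone.

## Appendix A: Proof of Theorem 2

In the notation of Section 3 we have $\theta=\sigma\sqrt{\epsilon/(1-\epsilon)}$.

If $m\ge\theta$, then $a_\epsilon\ge0$, which is all that the proof of Theorem 1 requires of (A2). If $m\le-\theta$, repeat that proof with $\tilde x_t=\boldsymbol w^\intercal\tilde{\boldsymbol r}_t-1$ in (3) and with $1+\tilde x_t$ in place of $1-\tilde x_t$ in (7). This preserves (4) and replaces $m$ by $-m$, which proves (i).

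Suppose now that $|m|<\theta$, and redefine $q_p=(m^2+T\sigma^2)/p$. By (5) we have $\mathbb E(\tilde y^2+\tilde v)=\epsilon q_\epsilon$, so Markov's inequality gives the conclusion of Proposition 1.

Next fix $p\in(\epsilon,1)$ and let $h=\sqrt{(m^2+\sigma^2)/p}$. From $|m|<\theta$ we get $(1-p)m^2<p\sigma^2$, that is, $|m|<ph$. Hence there is a random sign $\tilde\kappa\in\{-1,1\}$ with mean $m/(ph)$, which we take independent of $\tilde\tau$. In the proof of Proposition 2, keep $\tilde u_t$ but set $\tilde y=0$ if $\tilde\tau=0$ and $\tilde y=h\tilde\kappa$ otherwise.

Then $\tilde y$ still has mean $m$ and variance $\sigma^2$, and $\mathbb E(\tilde u_t\mid\tilde y)=0$. Thus (7) again defines a member of $\mathcal P$. On the event $\tilde\tau\ne0$ we have $\tilde y^2+\tilde v=h^2+(T-1)\sigma^2/p=q_p$. Assertion (ii) now follows by the continuity argument in the proof of Theorem 1. ∎

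## Appendix B: Proof of Theorem 3

Under any $\mathbb P\in\mathcal P_{\mathbf R}$, the variables in (3) satisfy $\mathbb E(\tilde y)=m$, $\operatorname{Var}(\tilde y)=\sigma^2$ and $\mathbb E(\tilde v)=\nu$, where now

$$
\sigma^2=\frac\lambda T\,\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w>0,\qquad\nu=\frac{T-\lambda}T\,\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w\ge 0.
$$

Define $a_p$ and $b_p$ with this $\sigma$, and set $q_p=b_p^2+\nu/p$. By hypothesis $a_\epsilon\ge0$. The proof of Proposition 1 applies with $\nu$ in place of $(T-1)\sigma^2$ and gives the inequality.

If $\mathbf R$ has constant row sums, then $\mathbf R\mathbf 1=\lambda\mathbf 1$. Its spectral decomposition therefore has the form

$$
\mathbf R=\frac\lambda T\,\mathbf 1\mathbf 1^\intercal+\sum_{j=2}^T\lambda_j\boldsymbol e_j\boldsymbol e_j^\intercal,
$$

where the $\boldsymbol e_j$ are orthonormal and orthogonal to $\mathbf 1$, and the $\lambda_j$ are positive with sum $T-\lambda$.

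Fix $p\in(0,1)$ and let $\tilde\kappa_2,\dots,\tilde\kappa_T$ be independent fair signs. Independently of them, choose the vector $\tilde{\boldsymbol x}=(\tilde x_1,\dots,\tilde x_T)^\intercal$ to be $a_p\mathbf 1$ with probability $1-p$, and to be

$$
b_p\mathbf 1+\sqrt{\frac{\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w}{p}}\ \sum_{j=2}^T\tilde\kappa_j\sqrt{\lambda_j}\,\boldsymbol e_j
$$

with probability $p$. Then $\tilde{\boldsymbol x}$ has mean $m\mathbf 1$ and covariance matrix $(\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w)\mathbf R$. In the second case $\tilde y=b_p$ and $\tilde v=\nu/p$, so that $\tilde y^2+\tilde v=q_p$.

Finally, apply (7) with a Gaussian process $(\tilde{\boldsymbol\xi}_t)_{t=1}^T$ that is independent of $\tilde{\boldsymbol x}$ and whose distribution lies in $\mathcal P_{\mathbf R}$. The computation following (7) shows that the resulting returns have mean $\boldsymbol\mu$ and $\operatorname{Cov}(\tilde{\boldsymbol r}_s,\tilde{\boldsymbol r}_t)=R_{st}\boldsymbol\Sigma$. Thus Proposition 2 holds for $\mathcal P_{\mathbf R}$, and equality follows as in the proof of Theorem 1. ∎
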